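\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{The number of ratios needed to represent a quasiconvex program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which quasiconvex functions become a convex--concave ratio once auxiliary variables are allowed, and how many ratios the others need. One ratio and one auxiliary variable suffice for every pseudoconvex function with Lipschitz gradient on a compact set, although such a function need not be convexifiable by any increasing transformation. When the objective is the largest root of a polynomial with SOS-convex semi-algebraic coefficients, and this root is simple at an optimum, root squaring gives one exact semidefinite program. For a maximum of linear ratios, we determine the least number of ratios near a regular tie point, outside finitely many levels.
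\end{abstract}

\maketitle

\section{Introduction}

Consider the program
\begin{equation}\label{QP}
\min_{x\in K}\ \psi(x),
\end{equation}
where $K\subset\R^n$ is convex and $\psi$ is quasiconvex. The usual method is bisection on the optimal value, with one convex feasibility problem per step \cite[Section 4.2.5]{BV}. There are two classical situations in which a single convex program is enough.

In the first, $\psi=f/g$ with $f\ge0$ convex and $g>0$ concave. The transformation of Charnes and Cooper \cite{CC}, as extended by Schaible \cite{Sch}, then makes \eqref{QP} convex and avoids Dinkelbach's iteration \cite{Din}. Yang, Jiao and Lee \cite{YJL} showed that if $f$, $-g$ and the constraints are SOS-convex semi-algebraic functions, then under regularity assumptions one semidefinite program (SDP) returns an optimal solution. See \cite{YJL2} for convex polynomial data and \cite{CD} for a recent account of this hidden convexity. Several ratios with a common denominator are treated in \cite{JV}.

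In the second, $\theta\circ\psi$ is convex for some increasing $\theta$. Deciding when this happens is the problem of de Finetti \cite{dF} and Fenchel \cite{Fen}; see \cite{Kan,ADSZ}. Positive curvature of the level sets is sufficient on compact sets without critical points. Smoothness is not sufficient: non-parallel flat level sets are already an obstruction.

The SDP of \cite{YJL} is unaffected if $f$ and $g$ depend on additional variables that are minimized out. The reach of the method is therefore not limited to objectives that look like ratios. This suggests our question. \emph{Which functions $\psi$ are partial minima of one convex--concave ratio? If one ratio is not enough, how many are needed?} We prove the following.
\begin{itemize}
\item[(i)] Every pseudoconvex function with locally Lipschitz gradient, for instance every pseudoconvex polynomial, can be written on compact convex sets as
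\[
\psi(x)=\inf_{s>0}\frac{F(x,s)}{s},\qquad F\text{ convex}
\]
(Theorem~\ref{smooth}). No curvature is needed, so one more variable removes the obstruction of de Finetti and Fenchel for smooth pseudoconvex functions. This variable cannot be dispensed with, and Lipschitz cannot be weakened to H\"older (Examples~\ref{ex1} and~\ref{ex3}).
\item[(ii)] The objective in \cite{YJL} is the root of $f(x)-\gamma g(x)$, which has degree one in $\gamma$. We give an exact SDP for the largest root of a polynomial of any degree $N$ in $\gamma$, provided that this root is simple at an optimum (Theorem~\ref{sdp}). If the coefficients change sign once, the dependence on $\gamma$ costs only $O(\log N)$ blocks of order at most $N+1$. This covers the internal rate of return, a textbook quasiconcave objective \cite[Example 3.34]{BV}.
\item[(iii)] For a maximum of linear ratios $a_i/b_i$, the number of ratios needed near a regular tie point is the least dimension of a space of affine functions that meets every plane $\operatorname{span}\{a_i,b_i\}$ (Theorem~\ref{rank}; finitely many levels are excepted in the upper bound). For instance, $\max\{x_1/x_2,\,x_3\}$ needs two ratios, whatever auxiliary variables are used.
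\end{itemize}

Several ingredients are borrowed. Our certificate (Lemma~\ref{cert}) is in the spirit of Yannakakis's factorization theorem \cite{Yan}. In one variable, inequalities of this form appear in the comparison of weighted means \cite{DL}. They are known to hold for a given ratio, with its denominator as the weight \cite{Nis}, and weights depending on two points are studied in \cite{BS}. The point of (i) is to construct a weight that depends on one point only. The SDP in (ii) combines the moment constraints of \cite{Chieu,YJL} with Graeffe's root squaring \cite{MZ}. Raising functions to a power in order to close a duality gap is an idea of Li \cite{Li}.

Section~\ref{s2} collects preliminaries. Section~\ref{s3} contains the three theorems and the examples, and Section~\ref{s4} concludes.

\section{Notation and preliminaries}\label{s2}

We use the Euclidean norm and inner product, and write $\R_+=[0,\infty)$.

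\subsection{Convex analysis}
A differentiable function $\psi$ on an open convex set $U$ is \emph{pseudoconvex} if $\psi(x)<\psi(z)$ implies $\langle\nabla\psi(z),x-z\rangle<0$. Its critical points are then global minimizers. It is also quasiconvex \cite{Man}, so that
\begin{equation}\label{qc}
\psi(x)\le\psi(z)\ \Longrightarrow\ \langle\nabla\psi(z),x-z\rangle\le0 .
\end{equation}

\begin{lemma}[{\cite[Theorem 28.2]{Roc}}]\label{mult}
Let $\cL$ be a convex set and let $\ell,\phi_1,\dots,\phi_k$ be affine functions. Suppose that all $\phi_i$ are negative at some point of $\cL$, and that $\ell\le0$ on $\cL\cap\{\phi_1\le0,\dots,\phi_k\le0\}$. Then $\ell\le\sum_ic_i\phi_i$ on $\cL$ for some $c\in\R^k_+$.
\end{lemma}

The next fact is classical. It lets us avoid continuity assumptions on representations.

\begin{lemma}\label{twoside}
Let $\Gamma$ be any map from an open interval to $\R^k$. For all but countably many $\gamma$, there are sequences tending to $\gamma$ strictly from the left and strictly from the right along which $\Gamma$ tends to $\Gamma(\gamma)$.
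\end{lemma}
\begin{proof}
If there is no such sequence from the right, then there are a rational ball $B\ni\Gamma(\gamma)$ and a rational $q>\gamma$ such that $\Gamma$ avoids $B$ on $(\gamma,q)$. The pair $(B,q)$ determines $\gamma$. The left side is symmetric.
\end{proof}

\subsection{Real polynomials}
Fix $d\ge1$, and let $v_d(x)$ be the vector of monomials of degree at most $d$. For $y=(y_\alpha)_{|\alpha|\le2d}$, put $L_y(\sum h_\alpha x^\alpha)=\sum h_\alpha y_\alpha$ and $M_d(y)=L_y(v_dv_d^T)$. If $y_0>0$, put $x_y=(L_y(x_1),\dots,L_y(x_n))/y_0$. A polynomial is \emph{SOS-convex} if its Hessian equals $V(x)V(x)^T$ for a polynomial matrix $V$. The first part of the next lemma is Lasserre's Jensen inequality \cite{Las}.

\begin{lemma}\label{jensen}
Let $h$ be SOS-convex of degree at most $2d$, and let $M_d(y)\succeq0$. If $y_0>0$, then $L_y(h)\ge y_0h(x_y)$. If $y_0=0$, then $L_y(h)\ge0$.
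\end{lemma}
\begin{proof}
For each $u$, the polynomial $h(x)-h(u)-\langle\nabla h(u),x-u\rangle$ is a sum of squares \cite[Lemma 8]{HN}, so $L_y$ is nonnegative on it. If $y_0>0$, take $u=x_y$. If $y_0=0$, the first row of $M_d(y)$ vanishes, and $L_y$ annihilates all affine functions.
\end{proof}

\begin{lemma}[{see \cite{PR}}]\label{half}
A univariate polynomial $p$ of degree at most $N$ is nonnegative on $[a,\infty)$ if and only if $p=\sigma_0+(\gamma-a)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $N$ and $N-1$.
\end{lemma}

\begin{definition}[\cite{Chieu}]\label{sosdef}
A function $f$ is \emph{SOS-convex semi-algebraic} if $f=\max_{\omega\in\Omega}(h_0+\sum_j\omega_jh_j)$, where the $h_j$ are polynomials, the polynomial in parentheses is SOS-convex for each $\omega\in\Omega$, and
\[
\Omega=\Big\{\omega:\ A_0+\sum_j\omega_jA_j+\sum_lz_lB_l\succeq0\ \text{ for some }z\Big\}
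\]
is nonempty and compact.
\end{definition}

If all $h_j$ have degree at most $2d$, put $\hat f(y)=\max_{\omega\in\Omega}L_y(h_0+\sum_j\omega_jh_j)$. Then $\hat f(w\,v_{2d}(x))=wf(x)$ for $w>0$, and Lemma~\ref{jensen} holds with $f$ and $\hat f(y)$ in place of $h$ and $L_y(h)$. Suppose that the matrix inequality defining $\Omega$ is strictly feasible. By SDP duality, as in \cite{Chieu,YJL}, the inequality $\hat f(y)\le r$ holds exactly when some $Z\succeq0$ satisfies
\begin{equation}\label{lmi}
L_y(h_0)+\langle A_0,Z\rangle\le r,\qquad L_y(h_j)+\langle A_j,Z\rangle=0\ \ (j\ge1),\qquad\langle B_l,Z\rangle=0\ \ (\text{all }l).
\end{equation}

\section{Main Results}\label{s3}

\begin{definition}
Let $X\subset\R^n$ be convex. A \emph{$k$-ratio lift} of $\psi\colon X\to\R$ is a convex set $\cL\subset X\times\R^k\times(0,\infty)^k$ such that
\begin{equation}\label{lift}
\psi(x)=\min\Big\{\max_{i\le k}\frac{t_i}{s_i}:\ (x,t,s)\in\cL\Big\}\qquad(x\in X).
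\end{equation}
The \emph{ratio rank} $\rho(\psi,X)$ is the least $k$ for which $\theta\circ\psi$ has a $k$-ratio lift for some strictly increasing $\theta\colon\psi(X)\to\R$.
\end{definition}

\begin{remark}\label{rem1}
The definition covers every formula $\psi(x)=\min_u\max_{i\le k}f_i(x,u)/g_i(x,u)$ in which $(x,u)$ ranges over a convex set, the $f_i\ge0$ are convex and the $g_i>0$ are concave. Indeed, take the set of $(x,t,s)$ such that $t_i\ge f_i(x,u)$ and $0<s_i\le g_i(x,u)$ for some $u$. If $k=1$, then for \emph{every} convex $K\subset X$ the substitution $(w,z,\tau)=(1,x,t)/s$ turns \eqref{QP} into the convex program
\[
\min\{\tau:\ w>0,\ z\in wK,\ (z,\tau,1)\in w\cL\}.
\]
\end{remark}

Lifts are governed by the following lemma.

\begin{lemma}\label{cert}
Let $X$ be convex and $\psi\colon X\to\R$. For a map $G\colon X\to(0,\infty)^k$, consider the inequality
\begin{equation}\label{key}
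\ell(x)\le\langle c,G(x)\rangle\,(\psi(x)-\gamma)\qquad\text{for all }x\in X .
\end{equation}
\begin{itemize}
\item[(i)] Suppose that for each $z\in X$, \eqref{key} holds with $\gamma=\psi(z)$, some $c\in\R^k_+\setminus\{0\}$ and some affine $\ell$ with $\ell(z)=0$. Then $\psi$ has a $k$-ratio lift.
\item[(ii)] Suppose that $\psi$ has a $k$-ratio lift, and let $G(x)$ be the $s$-component of any minimizer in \eqref{lift}. If $\gamma>\inf_X\psi$ and $\ell$ is affine and nonpositive on $\{\psi\le\gamma\}$, then \eqref{key} holds for some $c\in\R^k_+$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\cL$ be the convex hull of the points $(x,\psi(x)G(x),G(x))$, $x\in X$. Fix $z$. The affine inequality $\ell(x)\le\langle c,t-\psi(z)s\rangle$ holds at these points, hence on $\cL$. For $(z,t,s)\in\cL$, it gives $t_i\ge\psi(z)s_i$ for some $i$. The value $\psi(z)$ is attained at the generating point above $z$.

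(ii) Lemma~\ref{mult} with $\phi_i=t_i-\gamma s_i$ gives $\ell(x)\le\langle c,t-\gamma s\rangle$ on $\cL$. At the chosen minimizer, $s=G(x)$ and $t_i\le\psi(x)s_i$ for all $i$.
\end{proof}

\subsection{Smooth pseudoconvex functions}

\begin{theorem}[\textbf{one ratio suffices}]\label{smooth}
Let $\psi$ have a locally Lipschitz gradient on an open convex set $U\subset\R^n$. Then $\psi$ is pseudoconvex if and only if, for every compact convex $X\subset U$, there is a convex function $F\colon\R^{n+1}\to\R$ such that
\begin{equation}\label{rep}
\psi(x)=\inf_{s>0}\frac{F(x,s)}{s}\qquad(x\in X),
\end{equation}
with the infimum attained unless $x$ is a global minimizer of $\psi$. In this case:
\begin{itemize}
\item[(i)] if $X$ contains no critical point, then $s$ may be restricted to a compact interval in $(0,\infty)$, and $F$ can be chosen semi-algebraic when $\psi$ and $X$ are;
\item[(ii)] $\rho(\psi,X)=1$, whether or not $X$ contains critical points.
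\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that the representations exist, and let $\psi(x)<\psi(z)$. Take $X=[x,z]$, and choose $s_0,s_1>0$ with $F(z,s_0)=\psi(z)s_0$ and $\Delta:=F(x,s_1)-\psi(z)s_1<0$. For $\lambda\in(0,1)$, convexity of $F$ gives
\[
\big((1-\lambda)s_0+\lambda s_1\big)\big(\psi(z+\lambda(x-z))-\psi(z)\big)\le\lambda\Delta .
\]
Hence $\langle\nabla\psi(z),x-z\rangle\le\Delta/s_0<0$.

Now let $\psi$ be pseudoconvex, and fix $X$. The case where $\psi$ is constant on $X$ is trivial. Adding a constant to $\psi$ adds a multiple of $s$ to $F$, so we may assume $\psi(X)=[0,H]$ with $H>0$. Let $X_0$ be the set of noncritical points of $X$. Either $X_0=X$, or $X_0=X\cap\{\psi>0\}$. On $X_0$ put $\nu=\nabla\psi/\|\nabla\psi\|$.

Choose $r>0$ such that the closed $r$-neighborhood of $X$ lies in $U$. Let $L\ge\max_X\|\nabla\psi\|/r$ be a Lipschitz constant of $\nabla\psi$ on this neighborhood, and let $D=\max\{r,\operatorname{diam}X\}$. Put
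\[
C(x)=4L^2D/\|\nabla\psi(x)\|^3\qquad(x\in X_0).
\]

\emph{Step 1.} Let $x,z\in X_0$, and write $p=\|\nabla\psi(x)\|$, $C=C(x)$ and $\delta=\psi(x)-\psi(z)$. We claim that
\begin{equation}\label{step1}
p\,\langle\nu(z),x-z\rangle\le
\begin{cases}
\delta(1+C\delta),&\delta\ge0,\\
\delta/(1+C|\delta|),&\delta<0.
\end{cases}
\end{equation}
Note that $p\le Lr\le LD$, so $C\ge4L/p^2$.

If $\delta>p^2/(2L)$, then $C\delta^2>pD$ and \eqref{step1} is clear.

If $0\le\delta\le p^2/(2L)$, put $\tau=\delta/p+2L\delta^2/p^3$. Then $\tau\le2\delta/p\le r$, and
\[
\psi(x-\tau\nu(x))\le\psi(x)-p\tau+\tfrac12L\tau^2\le\psi(x)-\delta=\psi(z).
\]
By \eqref{qc}, $\langle\nu(z),x-z\rangle\le\tau\langle\nu(z),\nu(x)\rangle\le\tau$. Since $p\tau\le\delta(1+C\delta)$, we obtain \eqref{step1}.

If $\delta<0$, put $\tau=|\delta|/(p(1+C|\delta|))$. Then $\tau\le1/(pC)\le r$, and
\[
|\delta|-p\tau=C|\delta|p\tau\ge Cp^2\tau^2\ge\tfrac12L\tau^2 .
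\]
Hence $\psi(x+\tau\nu(z))\le\psi(x)+p\tau+\frac12L\tau^2\le\psi(z)$. By \eqref{qc}, $\langle\nu(z),x-z\rangle\le-\tau$, which is \eqref{step1}.

\emph{Step 2.} We construct a bounded, positive, increasing function $\chi$ on $\psi(X_0)$ such that
\begin{equation}\label{growth}
\chi(b)\ge\chi(a)\big(1+C(x)(b-a)\big)\qquad\text{whenever }a<b,\ x\in X_0,\ \psi(x)\ge a .
\end{equation}
If $X_0=X$, take $\chi(\gamma)=(1+\gamma)^\mu$ with an integer $\mu\ge(1+H)\max_XC$, and use Bernoulli's inequality. Otherwise, put $\bar C(\gamma)=\max\{C(x):x\in X,\ \psi(x)\ge\gamma\}$ for $0<\gamma\le H$. This function is finite and nonincreasing. Take
\[
\chi(\gamma)=\exp\Big(-\int_\gamma^H\frac{2H}{u}\,\bar C(u/2)\,du\Big).
\]
On $[a,\min\{b,2a\}]$ the integrand is at least $H\bar C(a)/a$. Therefore
\[
\log\frac{\chi(b)}{\chi(a)}\ge\frac Ha\,\bar C(a)\min\{b-a,a\}\ge\bar C(a)(b-a),
\]
and \eqref{growth} follows.

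Put $g(x)=\chi(\psi(x))/\|\nabla\psi(x)\|$ and $\ell_z(x)=\chi(\psi(z))\langle\nu(z),x-z\rangle$. Combine \eqref{step1} with \eqref{growth} for $\{a,b\}=\{\psi(x),\psi(z)\}$. For either sign of $\delta$, this gives
\begin{equation}\label{weight}
\ell_z(x)\le g(x)\,(\psi(x)-\psi(z))\qquad(x,z\in X_0).
\end{equation}

\emph{Step 3.} Define the finite convex function
\[
F(x,s)=\max\Big\{0,\ \sup_{z\in X_0}\big(\psi(z)s+\ell_z(x)\big)\Big\}.
\]
For $x\in X$ and $s>0$, we have $F(x,s)\ge\psi(x)s$: take $z=x$, or the term $0$ if $x$ is critical. For $x\in X_0$, equality holds at $s=g(x)$ by \eqref{weight}. If $X_0=X$, then $g$ is continuous and positive on $X$, and the construction preserves semi-algebraicity. This proves \eqref{rep}, (i) and (ii) in that case.

Suppose from now on that $X_0\ne X$. For $0<\gamma\le H$, put
\[
\beta(\gamma)=\min\{\langle\nu(z),z-x\rangle:\ x,z\in X,\ \psi(x)=0,\ \psi(z)\ge\gamma\}.
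\]
This function is nondecreasing, and it is positive by pseudoconvexity and compactness. Let $x$ be critical and $0<\eta\le H$. The terms of $F(x,s)$ with $\psi(z)\le\eta$ are at most $\eta s$. The other terms are at most $Hs-\chi(\eta)\beta(\eta)$, which is negative for small $s$. Thus $\inf_sF(x,s)/s=0$, and \eqref{rep} holds on all of $X$.

\emph{Step 4.} It remains to prove (ii) when $X_0\ne X$. Put
\[
\Lambda=\frac1{\chi\beta},\qquad\omega(\gamma)=\exp\Big(-\int_\gamma^H\Lambda\Big),\qquad\theta(\gamma)=\int_0^\gamma\omega .
\]
Then $\theta$ is convex and strictly increasing. Since $\Lambda$ is nonincreasing,
\[
\Lambda(\gamma)\theta(\gamma)\le\int_0^\gamma\Lambda\omega\le\omega(\gamma).
\]
Set $G=g$ on $X_0$ and $G=1$ on $X\setminus X_0$. Let $z\in X_0$ and $\gamma=\psi(z)$. We claim that
\[
\omega(\gamma)\,\ell_z(x)\le G(x)\big(\theta(\psi(x))-\theta(\gamma)\big)\qquad(x\in X).
\]
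For $x\in X_0$, this follows from \eqref{weight} and the convexity of $\theta$. For critical $x$, the left side is at most $-\omega(\gamma)/\Lambda(\gamma)\le-\theta(\gamma)$. Finally, for critical $z$ we use the affine function $0$. Lemma~\ref{cert}(i) now gives a one-ratio lift of $\theta\circ\psi$.
\end{proof}

\begin{remark}
If $X$ contains no critical point, the convexity of $F$ gives
\[
\psi\Big(\sum_j\lambda_jx_j\Big)\le\frac{\sum_j\lambda_jg(x_j)\psi(x_j)}{\sum_j\lambda_jg(x_j)}
\]
for all convex combinations in $X$. So pseudoconvex functions satisfy Jensen's inequality with a weight. When $\psi\ge0$, one can take $g=(1+\psi)^\mu/\|\nabla\psi\|$ for large $\mu$.
\end{remark}

\subsection{One semidefinite program for the largest root}

We now turn to a class in which the lift can be written with linear matrix inequalities. Let $f_1,\dots,f_{m'}$ be SOS-convex semi-algebraic, let $m\le m'$, and put
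\[
K=\{x:\ f_i(x)\le0,\ i\le m\},\qquad P(x,\gamma)=Q(x,\gamma)+\sum_{i=m+1}^{m'}q_i(\gamma)f_i(x).
\]

\begin{assumption}\label{ass}
The polynomial $Q(\cdot,\gamma)$ is SOS-convex for each $\gamma>0$, and the polynomials $q_i$ are nonnegative on $\R_+$. All degrees are at most $2d$ in $x$ and at most $N$ in $\gamma$, where $N\ge1$. The matrix inequalities defining the index sets of the $f_i$ are strictly feasible.
\end{assumption}

With the convention $\sup\emptyset=0$, consider
\begin{equation}\label{RP}
\min_{x\in K}\ \psi(x),\qquad\psi(x):=\sup\{\gamma>0:\ P(x,\gamma)\ge0\}.\tag{RP}
\end{equation}
If $0<\psi(x)<\infty$, then $\psi(x)$ is the largest real root of $P(x,\cdot)$. For an integer $J\ge0$, we introduce the following problem. Its unknowns are $t\ge0$, $y$, the numbers $r_i$, and univariate polynomials $p_0,\dots,p_J$ of degree at most $N$.
\begin{equation}\label{QJ}
\begin{aligned}
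\min\quad&t\\
\text{s.t.}\quad&M_d(y)\succeq0,\qquad\hat f_i(y)\le0\ \ (i\le m),\qquad\hat f_i(y)\le r_i\ \ (i>m),\\
&L_y(Q(\cdot,\gamma))+\textstyle\sum_{i>m}q_i(\gamma)r_i\le p_0(\gamma)\quad\text{for all }\gamma\ge0,\\
&\gamma^Np_j(\gamma)\le p_{j+1}(\gamma^2)\quad\text{for all }\gamma\ge0\quad(0\le j<J),\\
&p_J(\gamma)=t-\gamma .
\end{aligned}\tag{${\rm Q}_J$}
\end{equation}
By \eqref{lmi} and Lemma~\ref{half}, this is an SDP. The polynomial inequalities contribute $2(J+1)$ blocks of order at most $N+1$.

\begin{theorem}[\textbf{exactness and recovery of solutions}]\label{sdp}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] Every feasible point of \eqref{QJ} satisfies $y_0>0$, $x_y\in K$ and $\psi(x_y)^{2^J}\le t$.
\item[(ii)] Suppose that \eqref{RP} has an optimal solution $\bar x$ such that $\bar\gamma=\psi(\bar x)\in(0,\infty)$ is a simple root of $P(\bar x,\cdot)$. Then there is $J_0$ such that, for every $J\ge J_0$, the minimum of \eqref{QJ} is attained and equals $\bar\gamma^{2^J}$. For every optimal solution of \eqref{QJ}, the point $x_y$ solves \eqref{RP}.
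\item[(iii)] If, in addition, $P(\bar x,\cdot)$ has no other root in the sector $\{\zeta\ne0:|\arg\zeta|<\alpha\}$, where $0<\alpha\le\pi/2$, then one can take $J_0=\lceil\log_2(\pi/\alpha)\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The last two lines of \eqref{QJ} show that, for $\gamma>0$,
\begin{equation}\label{chain}
p_0(\gamma)\ge0\ \Longrightarrow\ p_1(\gamma^2)\ge0\ \Longrightarrow\ \cdots\ \Longrightarrow\ \gamma^{2^J}\le t .
\end{equation}
If $y_0=0$, Lemma~\ref{jensen} gives $p_0\ge0$ on $(0,\infty)$, which contradicts \eqref{chain}. So $y_0>0$. The same lemma now gives $x_y\in K$ and $y_0P(x_y,\gamma)\le p_0(\gamma)$ for $\gamma>0$. By \eqref{chain}, $\psi(x_y)^{2^J}\le t$.

(ii) and (iii). In view of (i), it is enough to find a feasible point with $t=\bar\gamma^{2^J}$. Write $P(\bar x,\gamma)=(\bar\gamma-\gamma)R(\gamma)$. Then $R>0$ on $[\bar\gamma,\infty)$ and $\deg R\le N-1$. We first find $b>0$ and a real monic polynomial $R_0$, of degree at most $N-1$ and without positive roots, such that
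\begin{equation}\label{major}
P(\bar x,\gamma)\le b\,(\bar\gamma-\gamma)R_0(\gamma)\qquad(\gamma\ge0).
\end{equation}
In case (iii), take $bR_0=R$. In general, Lemma~\ref{half} gives $R=\varepsilon+\sigma_0+(\gamma-\bar\gamma)\sigma_1$ with $\varepsilon>0$, and we take $bR_0=\varepsilon+\sigma_0$. The two sides of \eqref{major} then differ by $(\gamma-\bar\gamma)^2\sigma_1\ge0$. In both cases there is $\alpha\in(0,\pi/2]$ such that all nonzero roots of $R_0$ satisfy $|\arg\zeta|\ge\alpha$, and in case (iii) it is the given $\alpha$. Fix $J\ge\log_2(\pi/\alpha)$.

Put $\gamma_j=\bar\gamma^{2^j}$, and define recursively
\[
R_{j+1}(\gamma)=\prod_{\operatorname{Re}\zeta>0}(\gamma-\zeta^2),
\]
where $\zeta$ runs over the roots of $R_j$, with multiplicity. Thus the roots in the open right half-plane are squared and the others are discarded. By induction, $R_j$ is real and monic of degree at most $N-1$, and its nonzero roots satisfy $|\arg\zeta|\ge2^j\alpha$. In particular, $R_j>0$ on $(0,\infty)$. Since $2^{J-1}\alpha\ge\pi/2$, we have $R_J=1$.

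For $\gamma>0$, define
\begin{align*}
\phi_j(\gamma)&=\frac{(\gamma_j+\gamma)R_{j+1}(\gamma^2)}{\gamma^NR_j(\gamma)}\\
&=\gamma^{-(N-1-\deg R_{j+1})}\Big(1+\frac{\gamma_j}{\gamma}\Big)\prod_{\operatorname{Re}\zeta>0}\Big|1+\frac\zeta\gamma\Big|\prod_{\operatorname{Re}\zeta\le0}\frac1{|\gamma-\zeta|},
\end{align*}
where $\zeta$ again runs over the roots of $R_j$. Every factor is positive and nonincreasing, hence so is $\phi_j$. Set $\lambda_J=1$, $\lambda_j=\lambda_{j+1}\phi_j(\gamma_j)$ and
\[
p_j(\gamma)=\lambda_j(\gamma_j-\gamma)R_j(\gamma).
\]
Then $p_J=\gamma_J-\gamma$, and for $\gamma>0$,
\[
p_{j+1}(\gamma^2)-\gamma^Np_j(\gamma)=\lambda_{j+1}\gamma^NR_j(\gamma)\,(\gamma_j-\gamma)\big(\phi_j(\gamma)-\phi_j(\gamma_j)\big)\ge0 .
\]
By continuity, the inequality also holds at $\gamma=0$. Finally, put $w=\lambda_0/b$, $y=w\,v_{2d}(\bar x)$, $r_i=wf_i(\bar x)$ and $t=\gamma_J$. By \eqref{major}, this point is feasible.
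\end{proof}

In an important case, $J$ can be fixed in advance from the degree alone.

\begin{corollary}\label{onesign}
Let Assumption~\ref{ass} hold, and let $\bar x$ solve \eqref{RP}. Suppose that the coefficients of $P(\bar x,\cdot)$, listed by increasing degree, change sign exactly once, from positive to negative. Then Theorem~\ref{sdp}(ii) holds with $J_0=\lceil\log_2N\rceil$.
\end{corollary}
\begin{proof}
By Descartes' rule, there is exactly one positive root. It is simple and equals $\psi(\bar x)$. If $N=1$, then $R_0=1$ in the proof above, and $J_0=0$ works. Let $N\ge2$, and write $P(\bar x,\gamma)=\sum_jc_j\gamma^j$ with $c_j\ge0$ for $j\le k$ and $c_j\le0$ for $j>k$, where $0\le k<N$. We use the classical sector form of Descartes' rule. If $\varphi=\arg\zeta\in(0,\pi/N)$, then
\[
\operatorname{Im}\big(\zeta^{-k-1/2}P(\bar x,\zeta)\big)=\sum_jc_j|\zeta|^{j-k-1/2}\sin\big((j-k-\tfrac12)\varphi\big)<0 .
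\]
So Theorem~\ref{sdp}(iii) applies with $\alpha=\pi/N$.
\end{proof}

\begin{remark}
(a) For $P=f_{m+1}+\gamma f_{m+2}$ and $J=0$, the polynomial inequality in \eqref{QJ} reads $r_{m+1}\le t$ and $1+r_{m+2}\le0$. This is the SDP (Q) of \cite{YJL}. Part (i) shows that the hypothesis $\bar y_0\ne0$ made there always holds.

(b) Let $-f_j(x)$ be the worst-case cash flow of a project in period $j$, and let $P=\sum_{j=0}^N\gamma^jf_j$. Then $1/\psi-1$ is the internal rate of return. If outlays precede receipts, Corollary~\ref{onesign} maximizes it with one SDP.

(c) Suppose that the root hypotheses of (ii) and (iii) hold at every point of $K$ with the same $\alpha$, and let $J\ge J_0$. Optimality of $\bar x$ was not used in constructing the feasible point. Hence, if we impose $y_0=1$ and replace the last constraint by $p_J=t-s\gamma$ with $s>0$, the points $(x_y,t,s)$ form a semidefinite representable one-ratio lift of $\psi^{2^J}$ on $K$.
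\end{remark}

\subsection{Maxima of linear ratios}

Without smoothness, one ratio is no longer enough. Let $a_i,b_i$, $i=1,\dots,m$, be affine functions on $\R^n$. On the set $U=\{b_1>0,\dots,b_m>0\}$, put
\[
r_i=a_i/b_i,\qquad\psi=\max_{i\le m}r_i .
\]
We call $\bar x\in U$ a \emph{regular tie point at level $\bar\gamma$} if all $r_i(\bar x)$ equal $\bar\gamma$ and the gradients $\nabla r_i(\bar x)$ are linearly independent. Ratios that are inactive at a point can be ignored near that point. When a regular tie point exists, each $E_i=\operatorname{span}\{a_i,b_i\}$ is a plane in the space of affine functions. Define
\begin{equation}\label{kappa}
\kappa=\min\big\{\dim\operatorname{span}\{h_1,\dots,h_m\}:\ 0\ne h_i\in E_i\big\}.
\end{equation}

\begin{theorem}[\textbf{the exact number of ratios}]\label{rank}
Let $\bar x$ be a regular tie point at level $\bar\gamma$.
\begin{itemize}
\item[(i)] $\rho(\psi,X)\ge\kappa$ for every convex neighborhood $X\subset U$ of $\bar x$.
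\item[(ii)] Unless $\bar\gamma$ is one of at most $m$ exceptional values, which depend only on the $a_i$ and $b_i$, we have $\rho(\psi,X)=\kappa$ for all sufficiently small convex neighborhoods $X$ of $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\ell_i^\gamma=a_i-\gamma b_i$.

(i) We may assume $m\ge2$. The gradients $\nabla\ell_i^{\bar\gamma}=b_i(\bar x)\nabla r_i(\bar x)$ are independent. So there are affine functions $u_{m+1},\dots,u_n$, vanishing at $\bar x$, such that $(\ell_1^\gamma,\dots,\ell_m^\gamma,u_{m+1},\dots,u_n)$ is an affine coordinate system for all $\gamma$ near $\bar\gamma$. Let $x_0(\gamma)$ be its origin. For $1\le j\le n$, let $x_j(\gamma)$ be the point whose $j$th coordinate is $-\varepsilon$ and whose other coordinates vanish.

Fix a small $\varepsilon>0$ and a small open interval $I\ni\bar\gamma$. For $\gamma\in I$, these $n+1$ points lie in $X$, depend continuously on $\gamma$, and are affinely independent. Moreover, $r_i(x_j(\gamma))=\gamma$ for $j\ne i$, and $r_i(x_i(\gamma))<\gamma$. As $m\ge2$, it follows that $\psi(x_j(\gamma))=\gamma$ for all $j$.

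Suppose that $\theta\circ\psi$ has a $k$-ratio lift, and let $G$ be as in Lemma~\ref{cert}(ii). The monotone function $\theta$ is differentiable almost everywhere. We can therefore fix $\gamma\in I$ at which $\theta$ is differentiable and Lemma~\ref{twoside} applies to the map $(G(x_0(\cdot)),\dots,G(x_n(\cdot)))$. Since $\ell_i^\gamma\le0$ on $\{\psi\le\gamma\}$, there are $c_i\in\R^k_+$ with
\[
\ell_i^\gamma(x)\le\langle c_i,G(x)\rangle\big(\theta(\psi(x))-\theta(\gamma)\big)\qquad(x\in X).
\]
At $x=x_j(\gamma')$ with $j\ne i$, this reads
\[
(\gamma'-\gamma)\,b_i(x_j(\gamma'))\le\langle c_i,G(x_j(\gamma'))\rangle\big(\theta(\gamma')-\theta(\gamma)\big).
\]
Divide by $\gamma'-\gamma$, and let $\gamma'\to\gamma$ along the two sequences of Lemma~\ref{twoside}. The two limits give opposite inequalities, so
\begin{equation}\label{interp}
b_i(x_j(\gamma))=\theta'(\gamma)\langle c_i,G(x_j(\gamma))\rangle\qquad(j\ne i).
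\end{equation}

Let $\tilde G\colon\R^n\to\R^k$ be the affine map that agrees with $G$ at $x_0(\gamma),\dots,x_n(\gamma)$, and put $h_i=\theta'(\gamma)\langle c_i,\tilde G\rangle$. By \eqref{interp}, $h_i-b_i$ vanishes at $n$ affinely independent points of the hyperplane $\{\ell_i^\gamma=0\}$. It is thus a multiple of $\ell_i^\gamma$, so $h_i\in E_i$. Also $h_i\ne0$, because $b_i>0$ at those points. All $h_i$ lie in the span of the $k$ components of $\tilde G$. Hence $\kappa\le k$.

(ii) Fix a minimizer $h_i=\alpha_ia_i+\beta_ib_i$ in \eqref{kappa}, and put $\sigma_i(u)=\alpha_iu+\beta_i$. Then $h_i=\sigma_i(r_i)b_i$. The exceptional values are the zeros of the $\sigma_i$. If $\bar\gamma$ is not one of them, we can scale so that $h_i(\bar x)=1$ for all $i$, and then $\sigma_i(\bar\gamma)>0$.

The functions in $\operatorname{span}\{h_i\}$ that equal $1$ at $\bar x$ form an affine space of dimension $\kappa-1$. In this space, choose a simplex that contains every $h_i$, and let $g=(g_1,\dots,g_\kappa)$ list its vertices. Then $h_i=\langle c_i,g\rangle$ with $c_i\in\R^\kappa_+\setminus\{0\}$. Take a compact interval $I$, with $\bar\gamma$ in its interior, on which all $\sigma_i$ are positive. Take $\mu$ so large that each $\phi_i(u)=e^{\mu u}\sigma_i(u)$ increases on $I$. Let $X$ be so small that all $g_j$ are positive and all $r_i$ take values in $I$ on $X$.

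Let $z\in X$ and $\gamma=\psi(z)$, and choose $i$ with $r_i(z)=\gamma$. The function $u\mapsto(u-\gamma)/\sigma_i(u)$ increases on $I$, since its derivative is $\sigma_i(\gamma)/\sigma_i(u)^2$. Hence, for $x\in X$,
\begin{align*}
\ell_i^\gamma(x)=h_i(x)\frac{r_i(x)-\gamma}{\sigma_i(r_i(x))}
&\le h_i(x)\,e^{\mu\psi(x)}\,\frac{\psi(x)-\gamma}{\phi_i(\psi(x))}\\
&\le h_i(x)\,e^{\mu\psi(x)}\,\frac{\psi(x)-\gamma}{\phi_i(\gamma)} .
\end{align*}
This is \eqref{key} with $G=e^{\mu\psi}g$, $c=c_i$ and $\ell=\phi_i(\gamma)\ell_i^\gamma$. Lemma~\ref{cert}(i) gives a $\kappa$-ratio lift of $\psi$.
\end{proof}

\begin{remark}
(a) We have $\kappa=1$ exactly when the planes $E_i$ share a nonzero element. This means that the ratios have a common denominator after a M\"obius transformation of each. So, near a regular tie point, a common denominator is the only way to obtain a one-ratio lift.

(b) We have $\kappa=m$ exactly when the $2m$ functions $a_i,b_i$ are linearly independent. Indeed, a nontrivial relation $\sum h_i=0$ with $h_i\in E_i$ yields a dependent choice in \eqref{kappa} once its zero terms are replaced by nonzero ones. The converse is clear. Thus $\max\{x_1/x_2,x_3\}$ has ratio rank two near each tie point. On the other hand, if $2m>n+1$, at least one ratio can be saved at every nonexceptional level.

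(c) Planes in $\R^{n+1}$ depend on $2(n-1)$ parameters. The $m$-tuples of planes that meet a common $k$-dimensional subspace depend on at most $k(n+1-k)+m(k+n-2)$ parameters. So generic data satisfy $\kappa(n+1-\kappa)\ge m(n-\kappa)$. For $m=n$, this gives $\kappa>n-\sqrt n$.
\end{remark}

\subsection{Illustrative examples}

The first example is of the type used by Fenchel \cite{Fen}. It lies outside both classical situations described in the introduction.

\begin{example}\label{ex1}
On $\{x_1>0\}\subset\R^2$, let
\[
\psi(x)=\sqrt{x_1+x_2^2}-x_2=\min_{s>0}\frac{x_1+(s-x_2)^2}{2s}.
\]
The level sets lie on the non-parallel lines $\ell^\gamma(x):=x_1-2\gamma x_2-\gamma^2=0$. We claim that the variable $s$ is indispensable: on no open disc is $\theta\circ\psi=f/g$ with $\theta$ strictly increasing, $f\ge0$ convex and $g>0$ concave.

Suppose otherwise. Then $\theta>0$ on the open interval of values of $\psi$. On a level segment $f=\theta(\gamma)g$, so $g$ is affine there. We have
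\[
\ell^\gamma(x)=(\psi(x)-\gamma)(2x_2+\psi(x)+\gamma),
\]
and the second factor is positive. Apply Lemma~\ref{cert}(ii) to the lift of Remark~\ref{rem1}, with $G=g$, at a level $\gamma$ where $\theta$ is differentiable. Dividing by $\psi(x)-\gamma$ and approaching the segment from both sides gives $2(x_2+\gamma)=c\,\theta'(\gamma)g(x)$ on it. So $g/(x_2+\psi)$ is constant on almost every level segment, and by continuity on all of them.

Thus $g=\phi(\psi)(x_2+\psi)$ with $\phi>0$ locally Lipschitz. At a level $\gamma$ where $\phi$ is differentiable, $g$ is differentiable along the segment, and
\[
\frac{\partial g}{\partial x_1}=\frac{\phi'(\gamma)}2+\frac{\phi(\gamma)}{2(x_2+\gamma)}
\]
is not constant on it. But a concave function that is affine on an open segment has the same supergradients at all of its points. This is a contradiction.
\end{example}

\begin{example}\label{ex2}
We minimize the same $\psi$ over $K=\{x:\ |x_1-4|+x_2^2\le2\}$. Here $P=x_1-2x_2\gamma-\gamma^2$ and $N=2$, so Corollary~\ref{onesign} allows $J=1$. After eliminating $p_0$, the SDP is
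\[
\begin{aligned}
\min\quad&t\\
\text{s.t.}\quad&M_1(y)\succeq0,\qquad|y_{10}-4y_{00}|+y_{02}\le2y_{00},\\
&t-\gamma^2-\gamma^2(y_{10}-2y_{01}\gamma-y_{00}\gamma^2)\ge0\quad\text{for all }\gamma\ge0 .
\end{aligned}
\]
Setting $\gamma=1$ gives $t-1\ge y_{10}-2y_{01}-y_{00}\ge y_{00}-2y_{01}+y_{02}\ge0$. For $t=1$ and $y=\frac12v_2(3,1)$, the last constraint becomes $\frac12(\gamma-1)^2(\gamma^2+4\gamma+2)\ge0$, and the others hold. So this point is optimal, and $\bar x=(3,1)$ minimizes $\psi$ on $K$, with value $1$.
\end{example}

\begin{example}\label{ex3}
The representation \eqref{rep} can fail for H\"older gradients. Let $\eta\ge0$ be a smooth function supported in $[0,1]$ with integral $1$. For $j\ge2$, put $w_j=1/(j\log^2j)$ and $z_{j+1}=z_j+w_j$, with $z_2=0$. Define $\psi$ on $\R$ by
\[
\psi(0)=0,\qquad\psi'(x)=1+\sum_{j\ge2}\frac1j\,\eta\Big(\frac{x-z_j}{w_j}\Big).
\]
Then $\psi$ is pseudoconvex, has no critical point, and $\psi'$ is H\"older continuous with every exponent below $1$.

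Suppose that $\psi$ has a one-ratio lift on a compact interval whose interior contains $0$ and $\lim z_j$. Let $S$ denote the difference quotient of $\psi$. Lemma~\ref{cert}(ii) with $\ell(x)=x-z$ gives
\[
G(x)S(x,z)\le G(x')S(z,x')\qquad(x<z<x').
\]
Taking $x=z_j$, $x'=z_{j+1}$ and $z\uparrow z_{j+1}$ gives $G(z_{j+1})\ge(1+1/j)G(z_j)$. Hence $G(z_j)\to\infty$. Taking instead fixed $z<x'$ to the right of $\lim z_j$ gives $G(z_j)\le G(x')$ for all $j$, a contradiction.
\end{example}

\section{Conclusions}\label{s4}

With auxiliary variables, the single-ratio model contains every pseudoconvex program with Lipschitz gradient on a compact set. For objectives given by a simple largest root, with SOS-convex semi-algebraic data, it yields one exact SDP. For maxima of linear ratios, the local number of ratios is given by \eqref{kappa}.

Two limits should be kept in mind. The numerator in Theorem~\ref{smooth}(i) is convex and semi-algebraic for semi-algebraic data, but we have not shown that it is semidefinite representable outside the setting of Theorem~\ref{sdp}. Theorem~\ref{rank} concerns representations of the objective that are valid for all constraint sets at once, and it does not exclude reformulations that use the description of a particular constraint set.

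\end{document}
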